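# The Iteration Complexity of Sample-Efficient Policy Optimization with General Parameterization Is $\Theta(\sqrt{\log(1/\epsilon)})$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Accelerated Natural Policy Gradient (ANPG) algorithm of Mondal and Aggarwal comes within $\epsilon$ of its approximation floor using $O(\epsilon^{-2})$ samples. These are collected in $O(\epsilon^{-1})$ iterations, each of which runs one policy. Its authors ask whether fewer iterations suffice at the same sample cost. We show that, for small $\epsilon$, the optimal number of such iterations is $\Theta\big(\sqrt{\kappa D\log(1/\epsilon)/(1-\gamma)}\big)$. Here $\kappa$ is the condition number of the policy class, $D$ bounds the initial divergence from an optimal policy, and $\gamma$ is the discount factor. The lower bound holds in dimension four for every learner with polynomial sample complexity. It is attained by a natural gradient method that reuses each batch through importance sampling (IS). We also prove that IS-free methods need $\epsilon^{-1/5+o(1)}$ iterations, even with Hessians and unlimited samples. We impose the approximation assumption only on policies at least as good as the initial one, because imposing it everywhere is known to make the problem trivial.

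## 1 Introduction

A policy gradient method alternates between running a parameterized policy and improving it. Its sample complexity counts the transitions it observes. Its iteration complexity counts how often a new policy must be put into operation, which can be the larger expense.

For general Fisher non-degenerate parameterizations, Mondal and Aggarwal (2024) obtained $O(\epsilon^{-2})$ samples and $O(\epsilon^{-1})$ iterations with ANPG, a form of natural policy gradient (NPG) that uses neither IS nor Hessians. They regard the iteration count as hard to reduce and leave its improvement as an open task. Second-order methods reach $O(\epsilon^{-1/2})$ iterations (Table 1). We know of no lower bound on iterations in this setting.

| Method | Samples | Iterations | Uses IS |
|---|---|---|---|
| NPG (Liu et al., 2020) | $O(\epsilon^{-3})$ | $O(\epsilon^{-1})$ | No |
| SCRN (Masiha et al., 2022) | $\tilde O(\epsilon^{-2.5})$ | $O(\epsilon^{-1/2})$ | No |
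| VR-SCRN (Masiha et al., 2022) | $\tilde O(\epsilon^{-2})$ | $O(\epsilon^{-1/2})$ | Yes |
| HARPG (Fatkhullin et al., 2023) | $\tilde O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ | No |
| ANPG (Mondal and Aggarwal, 2024) | $O(\epsilon^{-2})$ | $O(\epsilon^{-1})$ | No |
| **Lazy NPG (Theorem 1)** | $O(\epsilon^{-2})$ | $O(\sqrt{\log(1/\epsilon)})$ | Yes |
| **Lower bound (Theorem 2)** | any polynomial | $\Omega(\sqrt{\log(1/\epsilon)})$ | Allowed |
| **Lower bound (Theorem 3)** | unlimited | $\epsilon^{-1/5+o(1)}$ | No |

*Table 1. Earlier rates are as tabulated by Mondal and Aggarwal (2024). Theorem 1 does not assume a bound on the variance of the IS weights.*

> **How many policies must a learner run to come within $\epsilon$ of the approximation floor with $O(\epsilon^{-2})$ samples?**

### 1.1 Our Contributions and Challenges

- Every learner with polynomial sample complexity needs $\Omega\big(\sqrt{\kappa D\log(1/\epsilon)/(1-\gamma)}\big)$ iterations.
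- A Hessian-free algorithm attains this bound, up to a universal constant, with $O(\epsilon^{-2})$ samples. It makes $O(\epsilon^{-1})$ parameter updates, as ANPG does, but almost none of them needs new data.
- Methods that see only rewards and derivatives of the log-policy at the running parameter need polynomially many iterations. ANPG belongs to this class.

The upper bound rests on the observation that the NPG path is short: it has length $O(\sqrt{\log(1/\epsilon)})$. One batch can serve a piece of the path of constant length.

The lower bounds hide a random path in the parameter space. There are two difficulties. First, the learner knows the policy class and sees whole trajectories, so one policy's data may reveal the values of distant policies. We place the informative states behind gates that open only for nearby parameters. Second, the assumptions force the divergence from the optimal policy to point along the hidden path. We encode this divergence in a majority vote whose voters are unknown to the learner.

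### 1.2 Related Works

- **Sample complexity.** Cesani et al. (2026) prove nearly matching $\epsilon^{-2}$ bounds under weak gradient domination. Paczolay et al. (2026) give sample lower bounds under reward-and-score feedback, a model close to that of Theorem 3. Naskar et al. (2026) show that the usual assumptions, imposed at every parameter, already place every policy within the floor.
- **Few iterations.** Policy mirror descent can converge in $O(\log(1/\epsilon))$ iterations under distribution mismatch conditions that we do not assume (Xiao, 2022; Alfano et al., 2023). Huang et al. (2022) and Johnson et al. (2024) prove lower bounds on adaptivity in linear models, in terms of dimension and horizon.
- **Techniques.** Taking several steps on one reweighted batch is an established idea (Metelli et al., 2018), and Montenegro et al. (2026) analyze trajectory reuse for finding stationary points. Zhang et al. (2021) control IS weights by limiting the parameter change. The divergence potential is that of Agarwal et al. (2021). Gupta et al. (2021) bound path lengths of Euclidean gradient methods. Hidden random walks and the resampling argument of Lemma 4 come from local search (Aldous, 1983; Aaronson, 2006; Zhang, 2009). Bubeck and Mikulincer (2020) use hidden paths in continuous optimization.

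## 2 Problem Formulation

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,r,P,\gamma,\rho)$ with rewards in $[0,1]$, and positive policies $\pi_\theta$, $\theta\in\mathbb R^d$. Let $J(\theta)$ be the discounted value of $\pi_\theta$ from $\rho$, and let $J^*$ be the optimal value over all policies. Write $A^\pi$ for the advantage function, and $d^\pi,\nu^\pi$ for the normalized discounted occupancies of states and of state-action pairs. Fix an optimal policy $\pi^*$ and define

$$\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s),\qquad F(\theta)=\mathbf E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top],\qquad \omega_\theta=F(\theta)^\dagger\nabla J(\theta),$$

$$\Phi(\theta)=\mathbf E_{s\sim d^{\pi^*}}\,KL\big(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$

A **learner** knows $\mathcal S,\mathcal A,r,\gamma,\rho$, the policy class, an initial parameter $\theta_0$, and the constants in the assumptions below. It does not know $P$ or $\pi^*$. In one **iteration** it chooses any $\theta$ and runs any number of trajectories of $\pi_\theta$ from $\rho$, stopping each whenever it likes. At the end it outputs a parameter $\hat\theta$. One pass of the outer loop of ANPG is one iteration.

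A learner is **local** if, while running $\pi_\theta$, it sees only the rewards and the first two derivatives of $\log\pi_\theta(a|s_t)$ at this same $\theta$. Here $a$ is the executed action or a further, unexecuted draw from $\pi_\theta(\cdot|s_t)$. All IS-free methods in Table 1 are local.

## 3 Algorithm

A batch of size $m$ at $\bar\theta$ consists of $m$ independent trajectories $(s_t,a_t)_{t=0}^T$ of $\pi_{\bar\theta}$. Each has an independent length with $\Pr(T=t)=(1-\gamma)\gamma^t$. Put $L_\theta=\prod_{t\le T}\pi_\theta(a_t|s_t)/\pi_{\bar\theta}(a_t|s_t)$. Let $\hat g(\theta)$ and $\hat F(\theta)$ be the batch averages of

$$\frac{L_\theta\, r(s_T,a_T)}{1-\gamma}\sum_{t\le T}\psi_\theta(s_t,a_t)\qquad\text{and}\qquad L_\theta\,\psi_\theta(s_T,a_T)\psi_\theta(s_T,a_T)^\top. \tag{1}$$

Since $J(\theta)=\mathbf E[L_\theta r(s_T,a_T)]/(1-\gamma)$, the first is unbiased for $\nabla J(\theta)$. The second is unbiased for $F(\theta)$.

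**Algorithm 1 (Lazy NPG).** The parameters are given in (3) below. Set $\theta\gets\theta_0$. For each stage $i=I,I-1,\dots,0$:

1. Set $\bar\theta\gets\theta$ and draw a batch of size $m_i$ at $\bar\theta$.
2. Repeat at most $\lfloor S_i/h_i\rfloor+1$ times:
   - If $\|\theta-\bar\theta\|>r_0$, set $\bar\theta\gets\theta$ and replace the batch by a new one of size $m_i$.
   - Set $\hat\omega\gets\hat F(\theta)^\dagger\hat g(\theta)$. If $\hat\omega=0$ or $\|\hat g(\theta)\|\le\mu\epsilon_i/(2G)$, end the stage.
   - Set $\theta\gets\theta+h_i\hat\omega/\|\hat\omega\|$.

Output the last $\theta$. The batches form the outer loop and are the iterations. The steps taken on one batch form the inner loop.

## 4 Iteration Complexity Analysis

**Assumption 1.** For all $s,a$, the score $\psi_\theta(s,a)$ has norm at most $G$ and is $B$-Lipschitz in $\theta$. Enlarging one of the two constants, we take $G^2=B=:\Lambda$.

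**Assumption 2.** We have $\Phi(\theta_0)\le D$, where $D\ge1$. Moreover, every $\theta$ with $J(\theta)\ge J(\theta_0)$ satisfies

$$\tfrac12\,\mathbf E_{\nu^{\pi^*}}\Big[\Big(\tfrac{1}{1-\gamma}A^{\pi_\theta}-\omega_\theta^\top\psi_\theta\Big)^2\Big]\le\epsilon_{\rm bias}.$$

**Assumption 3.** $F(\theta)\succeq\mu I_d$ for all $\theta$, where $\mu>0$.

These are the assumptions of Mondal and Aggarwal (2024), except that they require the inequality in Assumption 2 at every $\theta$. In that case $\theta_0$ already meets the target and no iteration is needed (Naskar et al., 2026, Corollary 3.6). Some restriction is therefore unavoidable.

Put $\kappa=\Lambda/\mu$. Taking the trace of $F$ shows that $d\le\kappa$. Define the floor and the excess gap by

$$b=\sqrt{2\epsilon_{\rm bias}},\qquad f(\theta)=J^*-J(\theta)-b.$$

The factor $2$ comes from the $\frac12$ in Assumption 2, and is omitted in the ANPG theorem. The performance difference lemma states that $J^*-J(\theta)=\mathbf E_{\nu^{\pi^*}}[A^{\pi_\theta}]/(1-\gamma)$. Also $\nabla\Phi=-\mathbf E_{\nu^{\pi^*}}[\psi_\theta]$. Jensen's inequality thus gives

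$$f(\theta)\le-\langle\nabla\Phi(\theta),\omega_\theta\rangle\le G\|\omega_\theta\|\qquad\text{whenever }J(\theta)\ge J(\theta_0). \tag{2}$$

For $\epsilon\in(0,1/2]$, Algorithm 1 uses

$$r_0=\tfrac14\sqrt{\tfrac{1-\gamma}{\Lambda}},\quad \epsilon_i=\tfrac\epsilon2e^{1.5^i-1},\quad S_i=\sqrt{\tfrac{2D\cdot1.5^i}{\mu}},\quad h_i=c_12^{-i}\epsilon_i,\quad m_i=\lceil c_22^{-i}\epsilon^{-2}\rceil. \tag{3}$$

Here $I\ge0$ is the least index with $\epsilon_{I+1}\ge1/(1-\gamma)$. The small constant $c_1$ and the large constant $c_2$ depend only on $(\Lambda,\mu,\gamma,D)$. Constants in $O(\cdot)$ may depend on these four quantities. Dependence on $c_1,c_2$ is displayed until they are fixed.

### 4.1 Outer Loop Analysis

**Lemma 1.** *Under Assumptions 1 and 3, the error*

$$Z=\sup_{\|\theta-\bar\theta\|\le r_0}\big(\|\hat g(\theta)-\nabla J(\theta)\|+\|\hat F(\theta)-F(\theta)\|\big)$$

*of a batch of size $m$ satisfies $\mathbf EZ^2=O(1/m)$.*

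Let $Z_i$ be the largest error among the batches of stage $i$. We call the stage **accurate** if $Z_i\le h_i$.

### 4.2 Inner Loop Analysis

In this subsection Assumptions 1–3 hold and $c_1$ is sufficiently small.

**Lemma 2.** *Every step $\theta\to\theta^+$ of an accurate stage $i$ satisfies*

*(a) $f(\theta)-f(\theta^+)\ge h_i\mu\|\omega_\theta\|/2>0$;*

*(b) $\Phi(\theta)-\Phi(\theta^+)\ge h_if(\theta)/\|\omega_\theta\|-O(c_12^{-i})h_i$, provided $J(\theta)\ge J(\theta_0)$.*

A large natural gradient lowers $\log f$ quickly, and a small one lowers $\Phi$ quickly. The product of the two rates is of order $\mu$ in either case. This produces the square root in the length budget $S_i$.

**Lemma 3.** *If stages $I,\dots,i$ are accurate, then $f\le\epsilon_i$ at the end of stage $i$.*

### 4.3 Hard Instances

Fix parameters satisfying

$$\gamma\in[\tfrac12,1),\qquad\kappa\ge250,\qquad D\ge4,\qquad\epsilon_{\rm bias}\in(0,\tfrac18]. \tag{4}$$

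Let $d=4$, $\theta_0=0$ and $\ell=\log(1/\epsilon)$. Asymptotic notation now refers to $\epsilon\to0$ with these parameters fixed, and is uniform over $\theta$ and all indices. Derivatives are taken in $\theta$ unless stated otherwise.

Fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$ and $\beta'\le2$. Put

$$\zeta(t)=2(t-1)_+^3,\qquad\varphi(t)=\int_{1/8}^{\max(t,1/8)}\big(1-\beta(2s-3)\big)\,ds.$$

Thus $\varphi(t)=(t-\frac18)_+$ for $t\le\frac32$, and $\varphi(t)=\varphi(2)\in[1,2]$ for $t\ge2$.

**The hidden path.** The integer $n$ and the numbers $\alpha,\varrho_1,\varrho_2>0$ and $\lambda>2$ will be chosen later. Write $\theta=(\varrho_1x,\varrho_2y)$ with $x\in\mathbb R$ and $y\in\mathbb R^3$. For $w=(w_1,\dots,w_n)$ with $w_j\in\{\pm1\}^3$, define

$$y_w(x)=\alpha\sum_{j=1}^nw_j\beta(x-j+1),\qquad z=y-y_w(x),\qquad\xi=\frac{x}{4n}-1,$$

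$$W_w=\xi^2+\zeta(\|z\|^2),\qquad f_w=4\epsilon\,\big(8\varphi(W_w)\big)^\lambda.$$

We call $\{W_w<2\}$ the **tube**. On it, $\xi^2<2$, $\|z\|^2<2$ and $-2n<x<10n$. Off it, $f_w$ equals its maximum $\bar f\le4\epsilon\cdot16^\lambda$, which does not depend on $w$.

**Lemma 4.** *Let $w$ be uniform. Suppose a randomized algorithm makes at most $K$ adaptive queries $(x,y)$, and each query returns $f_w$ on the cube of sup-norm radius $2$ around it, in $(x,y)$ coordinates. Then its output satisfies $f_w<4\epsilon$ with probability at most $C_\alpha(K+1)/n$, where $C_\alpha$ depends only on $\alpha$.*

**The MDP.** We now realize $f_w$ as an excess gap. The construction uses the following ingredients, of which only $\mathcal I_w$ depends on $w$:

- a smooth function $\Psi\ge0$;
- a finite family of smooth functions $(\phi_l)_{l\in\mathcal I}$, and subsets $\mathcal I_w\subseteq\mathcal I$ of a common odd size $M$;
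- an integer $H\ge0$, a finite set of gates $\mathcal U\subset\mathbb R^4$, and smooth functions $(\chi_u)_{u\in\mathcal U}$ that sum to $1$ on every tube.

A state consists of a tag and a mode. The tag $(i,j,\sigma)\in\{1,\dots,4\}^2\times\{\pm1\}^{\mathcal I}$ is drawn uniformly at time zero and never changes. An action consists of four signs, which $\pi_\theta$ draws independently. Write $\theta^i$ for the $i$th coordinate of $\theta$, and put

$$c_M=2^{1-M}\binom{M-1}{(M-1)/2}\ge\frac1{2\sqrt M},\qquad g_\sigma=\frac1{c_M}\sum_{l\in\mathcal I}\sigma_l\phi_l,\qquad\Xi=\mathbf E_\sigma\log\cosh g_\sigma.$$

The first three signs affect neither rewards nor transitions. Their laws are

$$\log\Pr(a^{(1)}=1)=-1+\tfrac1{10}\cos\big(\sqrt{2000\mu}\,\theta^i+j\pi/2\big),$$

$$\Pr(a^{(2)}=\pm1)=\frac{e^{\mp g_\sigma}}{2\cosh g_\sigma},\qquad\log\Pr(a^{(3)}=1)=-1-\Psi+\Xi.$$

The fourth sign drives the mode, which starts at *home*. Rewards not mentioned are zero.

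- *Home.* With probability $1-q$ we have $a^{(4)}=1$, which earns reward $1$ and stays home. After $a^{(4)}=-1$, the process enters a uniformly random gate with probability $1/\ell$, and the sink otherwise.
- *Gate $u$.* There are four blocks of $2H$ steps, and the state records the values of $a^{(4)}$. In block $i'$, $\Pr(a^{(4)}=\pm1)\propto\exp(\pm G(\theta^{i'}-u^{i'})/4)$. The gate **opens** if every block sums to zero, which has probability
$$\Gamma_u(\theta)=\prod_{i'=1}^4\binom{2H}{H}\big[2\cosh\big(G(\theta^{i'}-u^{i'})/4\big)\big]^{-2H}.$$
A payoff state follows. Its label is the function $k_{u,w}$ if the gate opened, and the zero function otherwise.
- *Payoff state with label $k$.* With probability $\frac12+k(\theta)$ we have $a^{(4)}=1$, which earns reward $1$. The sink follows.
- *Sink.* This mode is absorbing, and $a^{(4)}$ is uniform.

With $\iota=\gamma^{8H+1}/\ell$ and $q'=q/(1-\gamma+\gamma q)$, define $q$ and the labels by

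$$q'\Big(\frac1{1-\gamma}-\frac\iota2\Big)=b+\bar f,\qquad k_{u,w}=\frac{|\mathcal U|\,\chi_u\,(\bar f-f_w)}{q'\iota\,\Gamma_u}. \tag{5}$$

The state space contains the labels for all $w$, and equal functions give the same label. Hence only the transitions into payoff states depend on $w$. Let $\pi^*$ play $(1,\ \mathrm{sign}\sum_{l\in\mathcal I_w}\sigma_l,\ 1,\ 1)$. It earns reward $1$ forever, so it is optimal.

We require three conditions.

- **(C1)** $\nabla\Psi$ and $\nabla^2\Psi$ are $o(1)$. All $g_\sigma$ and $k_{u,w}$ are $o(1)$ in the $C^2$ norm.
- **(C2)** $\Psi(0)+\sum_{l\in\mathcal I_w}\phi_l(0)\le D/8$.
- **(C3)** On $\{\frac18<W_w\le\frac32\}$, we have $\langle\nabla\Phi,F^{-1}\nabla W_w\rangle\ge4/\lambda$ and $\lambda^2\bar f\,\|\nabla W_w\|^2=o(1)$.

**Lemma 5.** *Suppose $\bar f=o(1)$ and (C1) holds. For small $\epsilon$, Assumptions 1 and 3 hold, and $F=F_1+o(1)$ for a diagonal matrix $F_1(\theta)$ with diagonal entries in $[\mu,2\mu]$. Moreover,*

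$$J^*-J=b+f_w,\qquad\Phi=2+\log\frac2{1-q}+\Psi+\sum_{l\in\mathcal I_w}\phi_l. \tag{6}$$

*If (C2) and (C3) also hold, then so does Assumption 2.*

We use this construction twice.

**Lemma 6.** *For every $p\ge1$, the hypotheses of Lemma 5, including (C2) and (C3), can be met with $\alpha=10^{-3}$ and*

$$\varrho_1=\varrho_2=\varrho:=\frac{1024(p+1)\sqrt{1-\gamma}}G,\qquad n=\Big\lfloor\frac{\sqrt{D\ell/\mu}}{600\varrho}\Big\rfloor,$$

*in such a way that $\chi_u(\theta)=0$ and $\Gamma_u(\theta)\le\epsilon^{p+1}$ whenever $\|\theta-u\|_\infty>\varrho$.*

**Lemma 7.** *For every $\upsilon\in(0,\frac15)$, the same hypotheses can be met with $\alpha=2\pi$, $n\ge\epsilon^{-\upsilon}$, $H=0$, and a single gate with $\chi_u=\Gamma_u=1$.*

### 4.4 Final Result

Call a learner **$\epsilon$-successful** if $J^*-\mathbf E[J(\hat\theta)]\le b+\epsilon$ on every instance that satisfies Assumptions 1–3 with the given constants.

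**Theorem 1.** *For every $\epsilon\in(0,\frac12]$, Algorithm 1 is $\epsilon$-successful. It uses $O(\epsilon^{-2})$ transitions in expectation and makes $O(\epsilon^{-1})$ parameter updates. Its number of iterations satisfies*

$$K\le100\sqrt{\frac{\kappa D}{1-\gamma}\log\frac6{(1-\gamma)\epsilon}}.$$

**Theorem 2.** *There is a universal $c>0$ with the following property. Fix parameters as in (4) and $p\ge1$. For all sufficiently small $\epsilon$, every $\epsilon$-successful learner that uses at most $K$ iterations and at most $\epsilon^{-p}$ transitions in expectation has*

$$K\ge\frac cp\sqrt{\frac{\kappa D}{1-\gamma}\log\frac1\epsilon}.$$

**Theorem 3.** *Fix parameters as in (4) and $\upsilon\in(0,\frac15)$. For all sufficiently small $\epsilon$, every $\epsilon$-successful local learner needs $\Omega(\epsilon^{-\upsilon})$ iterations, however many transitions it uses.*

Taking $p=3$ shows that Theorem 1 is optimal, up to a universal constant, in $\epsilon$, $\kappa$, $D$ and $\gamma$ simultaneously. A larger polynomial sample budget saves at most a constant factor. We have not optimized the constant in the $O(\epsilon^{-2})$ sample bound.

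For fixed $\epsilon_{\rm bias}>0$, $b$ is the only floor at which the question has content. A lower floor is unattainable, since $\min_\theta(J^*-J)=b$ in (6). By Theorem 1, any higher floor is reached in a number of iterations that does not depend on $\epsilon$.

The lower bounds are minimax statements. The hard instances depend on $\epsilon$ and start close to the floor. The bounds concern learners that run and output policies of the class and cannot reset to intermediate states. The instances have several optimal policies, but Appendix G shows that Theorem 2 does not rely on this.

## 5 Conclusion

The $O(\epsilon^{-1})$ sampling policies of ANPG can be reduced to $\Theta(\sqrt{\log(1/\epsilon)})$ at the same order of sample complexity, and no further at any polynomial sample cost. Local methods cannot come close to this rate. Their exact exponent remains open. It is at least $1/5$ by Theorem 3. It is at most $1$, because Algorithm 1 becomes local if it draws a new and sufficiently large batch at every step.

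## A Proof of Lemma 1

Let $\Sigma=\sum_{t\le T}\psi_{\bar\theta}(s_t,a_t)$. Given $T$, this is a sum of martingale differences of norm at most $G$. By Assumption 1, on the ball of radius $r_0$,

$$\sup_\theta L_\theta^2\le\exp\big(2r_0\|\Sigma\|+\Lambda r_0^2(T+1)\big).$$

The function $Q(v)=\cosh(2r_0\|v\|)$ satisfies $\nabla^2Q\preceq4r_0^2Q\,I_d$. Since $2r_0G\le\frac12$, it also satisfies $Q(v+v')\le2Q(v)$ for $\|v'\|\le G$. By Taylor's formula, each martingale step multiplies $\mathbf EQ$ by at most $1+4r_0^2\Lambda$. Therefore

$$\mathbf E\big[\sup_\theta L_\theta^2\,\big|\,T\big]\le2e^{5\Lambda r_0^2(T+1)}=2e^{5(1-\gamma)(T+1)/16}.$$

Each scalar entry of (1) is bounded by $Y$ and is $Y$-Lipschitz on the ball, where $Y=O\big((T+1)^2\sup_\theta L_\theta\big)$. As $\gamma^t\le e^{-(1-\gamma)t}$, we have $\mathbf EY^2=O(1)$.

We use the following consequence of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). If a continuous process $X_\theta$ on a ball of radius $r_0$ in $\mathbb R^d$ has increments of subgaussian norm at most $s\|\theta-\theta'\|$, then $\mathbf E\sup_{\theta,\theta'}|X_\theta-X_{\theta'}|^2\le Cds^2r_0^2$ for a universal $C$.

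Symmetrize the error of one entry with Rademacher signs, which costs a factor $4$ in the second moment. Conditionally on the batch, the inequality applies with $s^2=O(m^{-2}\sum_{j\le m}Y_j^2)$. The value at $\bar\theta$ has conditional second moment at most $m^{-2}\sum_jY_j^2$. Taking expectations and summing over the $d+d^2=O(1)$ entries proves the lemma. ∎

## B Proofs of Lemmas 2 and 3

We use that $\nabla J$ is Lipschitz with constant $B/(1-\gamma)^2+2G^2/(1-\gamma)^3=O(1)$ (Mondal and Aggarwal, 2024, Lemma 2). Since $\epsilon_i<1/(1-\gamma)$ for $i\le I$, a small $c_1$ ensures

$$h_i\le\min\{\mu/2,\ \mu\epsilon_i/(4G),\ S_i\}.$$

In particular, stage $i$ travels a distance of at most $2S_i$.

*Lemma 2.* Write $\omega=\omega_\theta$. Because a step is taken, $\|\nabla J\|\ge\mu\epsilon_i/(4G)$, and so $\|\omega\|\ge\mu\epsilon_i/(4G\Lambda)$. Hence $h_i=O(c_12^{-i})\min(1,\|\omega\|)$. We have $\hat F\succeq\frac\mu2I_d$ and

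$$\hat\omega-\omega=\hat F^{-1}\big(\hat g-\nabla J+(F-\hat F)\omega\big).$$

It follows that $\|\hat\omega-\omega\|=O(c_12^{-i})\|\omega\|$, so the two unit directions differ by $O(c_12^{-i})$. Now $\langle\nabla J,\omega\rangle\ge\mu\|\omega\|^2$ and $\|\nabla J\|\le\Lambda\|\omega\|$. Smoothness gives

$$J(\theta^+)-J(\theta)\ge h_i\|\omega\|\big(\mu-O(c_12^{-i})\big),$$

which proves (a). The function $\Phi$ is $G$-Lipschitz and $\Lambda$-smooth, so

$$\Phi(\theta^+)-\Phi(\theta)\le h_i\langle\nabla\Phi,\omega\rangle/\|\omega\|+O(c_12^{-i})h_i.$$

Together with (2), this proves (b). ∎

*Lemma 3.* By Lemma 2(a), $f$ never increases during these stages, so $J\ge J(\theta_0)$ throughout. We may assume that $f>\epsilon_i$ throughout, since otherwise we are done.

The error terms in Lemma 2(b) total at most $\sum_{j\ge0}O(c_12^{-j})\,2S_j$, which is at most $D$ for small $c_1$. Since $\Phi\ge0$ and $\Phi(\theta_0)\le D$, telescoping over all the stages gives

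$$\sum_{\text{steps of stage }i}\frac{h_if(\theta)}{\|\omega_\theta\|}\le2D. \tag{7}$$

At the start of stage $i$ we have $f\le\epsilon_{i+1}$. For $i=I$ this holds because $f\le1/(1-\gamma)$, and for $i<I$ it holds by induction. Lemma 2(a) and the inequality $1-t\le-\log t$ give

$$\sum_{\text{steps of stage }i}\frac{h_i\|\omega_\theta\|}{f(\theta)}\le\frac2\mu\log\frac{\epsilon_{i+1}}{\epsilon_i}=\frac{1.5^i}\mu. \tag{8}$$

If the stage takes $N$ steps, then (7), (8) and the Cauchy–Schwarz inequality give $Nh_i\le S_i$. The stage therefore ends through its stopping test. As $\hat F$ is invertible, the test implies $\|\hat g\|\le\mu\epsilon_i/(2G)$, and hence $\|\nabla J\|\le\mu\epsilon_i/G$. Then (2) yields $f\le\epsilon_i$. ∎

## C Proof of Lemma 4

Fix the randomness of the algorithm. Draw $t$ uniformly from $\{1,\dots,n\}$, independently of $w$, and obtain $w'$ by resampling $w_t,\dots,w_n$. Then $(w,w',t)$ and $(w',w,t)$ have the same law.

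For a point $v=(x,y)$, put $j(v)=\min(n,\lceil x\rceil+2)$. Say that $v$ **touches** $w$ if

$$j(v)\ge t\qquad\text{and}\qquad\|y-y_w(j(v))\|\le5+18\alpha.$$

The functions $f_w$ and $f_{w'}$ differ only at points that have first coordinate greater than $t-1$ and lie in one of the two tubes. Also $\|y_w'\|\le2\sqrt3\,\alpha$. Consequently, a query that touches neither $w$ nor $w'$ receives the same answer from both. An output with $f_w<4\epsilon$ has $W_w<\frac14$, hence $x>2n$ and $\|z\|^2<2$, so it touches $w$.

Let $\mathcal Q(w)$ list the queries and the output of the run on $w$. Suppose that no point of $\mathcal Q(w)$ touches $w'$ and no point of $\mathcal Q(w')$ touches $w$. By induction the two runs coincide, and their common output does not touch $w$. By symmetry, the probability of success is therefore at most

$$2\Pr\big(\text{some point of }\mathcal Q(w)\text{ touches }w'\big).$$

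Condition on $w$, which fixes $\mathcal Q(w)$. A sum of $k$ independent uniform vectors in $\{\pm1\}^3$ takes any given value with probability at most $k^{-3/2}$. A ball of radius $5+18\alpha$ contains at most $C'_\alpha$ points of $\alpha\mathbb Z^3$. So a fixed point touches $w'$ with probability at most $\frac1n\sum_{k\ge1}C'_\alpha k^{-3/2}$. A union bound over the $K+1$ points finishes the proof. ∎

## D Proof of Lemma 5

*Regularity.* Let $U=\log\Pr(a^{(1)}=1)$, viewed as a function of $\theta^i$. Then $|U'|\le\sqrt{20\mu}$ and $|U''|\le200\mu$, and the odds $\mathsf o=e^U/(1-e^U)$ lie in $[0.49,0.69]$. The first two derivatives of $\log(1-e^U)$ are $-\mathsf oU'$ and $-\mathsf oU''-\mathsf o(1+\mathsf o)U'^2$, and they obey the same two bounds.

A gate sign has score at most $G/2$ and log-probability Hessian at most $\Lambda/16$. All remaining contributions are $o(1)$ by (C1). Since $\Lambda\ge250\mu$,

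$$\sqrt{20\mu}+G/2+o(1)\le G,\qquad200\mu+\Lambda/16+o(1)\le\Lambda.$$

This is Assumption 1.

The signs are independent given the state, so $F=F_1+F_2+F_3+F_4$, with one positive semidefinite term for each sign. The first sign has Fisher information $\mathsf oU'^2$, and $U'^2$ averages to $10\mu$ over $j$. The tag is uniform at all times, so $F_1$ is diagonal with entries in $2.5\mu\cdot[0.49,0.69]\subset[\mu,2\mu]$. Condition (C1) gives $F_2,F_3=o(1)$. Gates and payoff states are reached with probability at most $1/\ell$, so $F_4=o(1)$. Assumption 3 follows.

*The identities (6).* By (5), $b(1-\gamma)\le q'\le\frac12$ for small $\epsilon$. Thus $q$ is well defined and $q\le q'\le\frac12$. The action of leaving home has value

$$V=\iota\Big(\frac12+\frac1{|\mathcal U|}\sum_u\Gamma_uk_{u,w}\Big)=\frac\iota2+\frac{\bar f-f_w}{q'}.$$

All home states have the same value $J$, and $J=(1-q)(1+\gamma J)+qV$. Solving gives $J^*-J=q'\big(\frac1{1-\gamma}-V\big)=b+f_w$.

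Under $\pi^*$ the mode is always home. The correlation of $\sigma_l$ with the majority over $\mathcal I_w$ is $c_M$ for $l\in\mathcal I_w$, and zero otherwise. The four signs therefore contribute to $\Phi$ the amounts

$$1,\qquad\sum_{l\in\mathcal I_w}\phi_l+\log2+\Xi,\qquad1+\Psi-\Xi,\qquad-\log(1-q).$$

Their sum is the expression in (6).

*Assumption 2.* By (C2), $\Phi(0)\le2+\log4+D/8\le D$. Since $W_w(0)=1$, the set $\{J\ge J(0)\}$ equals $\{W_w\le1\}$. We verify the inequality on the larger set $\{W_w\le\frac32\}$.

Put $\Delta=b+f_w$. On the support of $\nu^{\pi^*}$ we have $A^{\pi_\theta}=1+\gamma J-J=(1-\gamma)\Delta$. So we must show that $\mathbf E_{\nu^{\pi^*}}[(\Delta-\omega_\theta^\top\psi_\theta)^2]\le b^2$.

If $W_w\le\frac18$, then $\Delta=b$ and $\omega_\theta=0$, and the claim holds. Otherwise $\nabla f_w=\tau\nabla W_w$, where $\tau=\lambda f_w/(W_w-\frac18)$ lies in $[\lambda f_w/2,\ \lambda\bar f]$. Condition (C3) gives

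$$X:=\mathbf E_{\nu^{\pi^*}}[\omega_\theta^\top\psi_\theta]=\tau\langle\nabla\Phi,F^{-1}\nabla W_w\rangle\ge4\tau/\lambda\ge2f_w,$$

$$\Lambda\|\omega_\theta\|^2=O(\tau^2\|\nabla W_w\|^2)=O(\lambda^2\bar f\|\nabla W_w\|^2)\,X\le bX.$$

Hence

$$\mathbf E_{\nu^{\pi^*}}[(\Delta-\omega_\theta^\top\psi_\theta)^2]\le\Delta^2-2\Delta X+bX\le\Delta^2-2\Delta f_w\le(\Delta-f_w)^2=b^2.\qquad∎$$

## E Proof of Lemma 6

Let $\chi(t)=\beta(t+1)-\beta(t)$. It is supported in $[-1,1]$, and its integer translates sum to $1$. Let $\vartheta(t)=t(1-\beta(t-2))$, which equals $t$ for $t\le2$ and vanishes for $t\ge3$. Take $\lambda=\ell/10$, so that $\bar f\le4\epsilon^{0.7}$. Put

$$\Psi=\frac D8\vartheta(\xi^2),\qquad\mathcal I_w=\Big\{\frac D{16n}\chi(x-j)\,\vartheta(\|y-y_w(x)\|^2):\ j\in\mathbb Z,\ -2n\le j\le10n\Big\}.$$

Let $\mathcal I=\bigcup_w\mathcal I_w$, as a set of functions. Then $M=12n+1$, and (C2) holds with equality.

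*The gates.* Take

$$H=\Big\lceil\frac{\ell}{128(1-\gamma)}\Big\rceil,\qquad\mathcal U=\ell^{-1}\mathbb Z^4\cap[-\ell,\ell]^4,\qquad\chi_u(\theta)=\prod_{i=1}^4\chi\big(\ell(\theta^i-u^i)\big).$$

All tubes lie within $O(\sqrt\ell)$ of the origin, so $\sum_u\chi_u=1$ on them. Each $\chi_u$ vanishes beyond sup-distance $1/\ell\le\varrho$ from $u$.

The function $\log\cosh$ is convex, vanishes at $0$, and is at least $t^2/4$ on $[0,1]$. Therefore

$$\log\cosh(G\varrho/4)\ge256(p+1)\log\cosh\sqrt{1-\gamma}\ge64(p+1)(1-\gamma).$$

If $\|\theta-u\|_\infty>\varrho$, this gives $\Gamma_u(\theta)\le\cosh(G\varrho/4)^{-2H}\le\epsilon^{p+1}$.

*Condition (C1).* The scale $\varrho$ is constant and $n\to\infty$, so the derivatives of $\Psi$ are $o(1)$. The $j$th member of $\mathcal I_w$ is determined by $y_w(j)\in\alpha\mathbb Z^3$ and at most two steps of $w$. Hence only $O(1)$ members of $\mathcal I$ are nonzero near any point. Each has $C^2$ norm $O(1/n)$, so $\|g_\sigma\|_{C^2}=O(n^{-1/2})$.

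Both $|\mathcal U|$ and $\|\chi_u/\Gamma_u\|_{C^2}$ are polynomial in $\ell$, because $\Gamma_u=\Omega(H^{-2})$ on the support of $\chi_u$. Also $\|\bar f-f_w\|_{C^2}=O(\lambda^2\bar f)$. Finally, $\gamma\ge e^{-2(1-\gamma)}$ gives $\iota=\Omega(\epsilon^{1/8}/\ell)$. So $\|k_{u,w}\|_{C^2}\le\epsilon^{0.7-1/8}\ell^{O(1)}=o(1)$.

*Condition (C3).* The second part holds because $\|\nabla W_w\|=O(1)$ on the tube. For the first part, let $\mathbf e_1$ be the first basis vector and put $\mathbf n=(-\langle z,y_w'\rangle,\ z)$. On the tube, (6) reads $\Phi=\text{const}+\frac D8\xi^2+\frac D{16n}\|z\|^2$. Writing $\zeta'=\zeta'(\|z\|^2)$, we get

$$\varrho\nabla\Phi=\frac D{16n}(\xi\mathbf e_1+2\mathbf n),\qquad\varrho\nabla W_w=\frac\xi{2n}\mathbf e_1+2\zeta'\mathbf n.$$

By Lemma 5, the matrix $\Pi=\mu F^{-1}$ satisfies $\frac13I_4\preceq\Pi\preceq I_4$ and has off-diagonal entries $o(1)$. Thus $|\mathbf e_1^\top\Pi\mathbf n|\le2\sqrt6\,\alpha+o(1)\le\frac1{200}$. Moreover $\|\mathbf n\|\ge1$ wherever $\zeta'\ne0$. It follows that

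$$\begin{aligned}(\xi\mathbf e_1+2\mathbf n)^\top\Pi\,\varrho\nabla W_w&=\frac{\xi^2\Pi_{11}+2\xi\,\mathbf e_1^\top\Pi\mathbf n}{2n}+2\zeta'\big(\xi\,\mathbf e_1^\top\Pi\mathbf n+2\mathbf n^\top\Pi\mathbf n\big)\\&\ge\frac1{2n}\Big(\frac{\xi^2}3-\frac1{70}\Big)+\zeta'.\end{aligned}$$

If $W_w>\frac18$, then either $\xi^2\ge\frac1{16}$, or $\zeta(\|z\|^2)\ge\frac1{16}$ and so $\zeta'\ge\frac12$. In both cases the right side is at least $1/(400n)$. By the choice of $n$,

$$\langle\nabla\Phi,F^{-1}\nabla W_w\rangle\ge\frac D{6400\,\mu\varrho^2n^2}\ge\frac{56}\ell\ge\frac4\lambda.\qquad∎$$

## F Proof of Lemma 7

Let $n$ be the least odd integer that is at least $\epsilon^{-\upsilon}$, and set

$$\delta=\epsilon^{(1+5\upsilon)/4},\qquad R=\ell^{1/8},\qquad\lambda=\sqrt\ell,\qquad\varrho_1=R/n,\qquad\varrho_2=\delta.$$

Both $n^5\delta^2$ and $\epsilon/\delta^2$ are $O(\epsilon^{(1-5\upsilon)/2})$. Also $\bar f=\epsilon^{1-o(1)}$ and $\xi=\theta^1/(4R)-1$. With $\vartheta$ as in Appendix E, put

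$$\Psi_0=\tfrac12\vartheta(\xi^2),\qquad\Psi=\Psi_0+\frac{\delta^2}{R^2}\beta(4\xi+3)\sum_{i=1}^3(1-\cos y_i).$$

Each entry $(F_1)_{ii}$ is the same smooth periodic function of $\theta^i$. Let $\mu_\perp$ be its value at $0$. Writing $\partial_1$ for the derivative in $\theta^1$, define

$$\mu_1=(F_1)_{11}+\frac{(\partial_1\Psi_0)^2}{e^{1+\Psi_0}-1},\qquad F_\circ=\mathrm{diag}(\mu_1,\mu_\perp,\mu_\perp,\mu_\perp).$$

The function $\mu_1$ depends only on $\theta^1$, lies in $[\mu,3\mu]$, and has bounded derivatives. For $1\le j\le n$ and $\eta\in\{\pm1\}^3$, let

$$\phi_{j,\eta}=\frac{\mu_\perp n\delta^2\xi}{4R^2\mu_1}\,\alpha\beta'(x-j+1)\,\langle\eta,y\rangle\,\big(1-\beta(\|n\delta y\|^2-1)\big).$$

Take $\mathcal I_w=\{(j,w_j):1\le j\le n\}$, so that $M=n$. Condition (C2) holds because $\Psi(0)=\frac12$ and every $\phi_{j,\eta}$ vanishes at $0$.

*Condition (C1).* The first two derivatives of $\Psi$ are $O(1/R)$. At most eight of the $\phi_{j,\eta}$ are nonzero at any point. Each is $O(\delta)$, and each derivative costs a factor $O(n)$. So $\|g_\sigma\|_{C^2}=O(n^{5/2}\delta)=o(1)$.

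On the tube, $\nabla W_w=O(1/\delta)$ and $\nabla^2W_w=O(1/\delta^2)$. Hence $\|k_{u,w}\|_{C^2}\le\epsilon^{1-o(1)}/\delta^2=o(1)$ and $\|\nabla k_{u,w}\|=o(\delta)$. The same bounds give the second part of (C3).

*Condition (C3).* We work on the tube, where $\|y\|=O(n)$. There the last factor of $\phi_{j,\eta}$ equals $1$, and

$$|\phi_{j,\eta}|=O(n^2\delta^2),\qquad|\partial_1\phi_{j,\eta}|=O(n^3\delta^2),\qquad\|\nabla\phi_{j,\eta}\|=O(n\delta). \tag{9}$$

Let $v=(v^1,v^\perp)=-F_\circ^{-1}\nabla\Phi$. Wherever $\beta(4\xi+3)\ne0$ we have $x>n$ and $y_w(x)\in2\pi\mathbb Z^3$, so $\sin y=\sin z$ coordinatewise. By (6),

$$v^1=-\frac\xi{4R\mu_1}+O(n^3\delta^2),\qquad v^\perp=-\frac{n\delta\xi}{4R^2\mu_1}y_w'(x)-\frac{\delta\,\beta(4\xi+3)}{\mu_\perp R^2}\sin z. \tag{10}$$

In particular $v^1=O(1)$ and $v^\perp=O(n\delta)$. We claim that $\|(F-F_\circ)v\|=o(\delta/R^2)$, and check the four signs in turn.

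1. The last three diagonal entries of $F_1$ differ from $\mu_\perp$ by $O(n\delta)$. They contribute $O(n^2\delta^2)$.
2. By (9), $\|F_2v\|\le\max_\sigma\|\nabla g_\sigma\|\,|\langle\nabla g_\sigma,v\rangle|=O(n^{3/2}\delta\cdot n^{7/2}\delta^2)=O(n^5\delta^3)$.
3. By (9), $\Xi$ and $\nabla\Xi$ are $O(n^4\delta^3)$. So $\log\Pr(a^{(3)}=1)$ differs from $-1-\Psi_0$ by $O(\delta/R^2)$ in value and in gradient. Hence $F_3$ differs from $(\mu_1-(F_1)_{11})\mathbf e_1\mathbf e_1^\top$ by $O(\delta/R^3)$.
4. $\|F_4\|=O(\|\nabla k_{u,w}\|^2)=o(\delta^2)$.

This proves the claim, and so $-F^{-1}\nabla\Phi=v+o(\delta/R^2)$.

Let a dot denote the derivative along $-F^{-1}\nabla\Phi$. Then $\dot\xi=\dot\theta^1/(4R)$ and $\dot z=\dot\theta^\perp/\delta-y_w'(x)\,n\dot\theta^1/R$. When (10) is substituted, the leading terms that contain $y_w'$ cancel, leaving

$$\dot\xi=-\frac\xi{16R^2\mu_1}+o(R^{-2}),\qquad\dot z=-\frac{\beta(4\xi+3)}{\mu_\perp R^2}\sin z+o(R^{-2}).$$

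Since $\|z\|<\sqrt2<\pi/2$, we have $\langle z,\sin z\rangle\ge\frac2\pi\|z\|^2$. For a constant $c'>0$, this gives

$$\langle\nabla\Phi,F^{-1}\nabla W_w\rangle=-\dot W_w\ge\frac{c'}{R^2}\Big(\xi^2+\beta(4\xi+3)\,\zeta'(\|z\|^2)\,\|z\|^2-o(1)\Big).$$

Suppose $W_w>\frac18$. Either $\xi^2\ge\frac1{16}$, or else $\beta(4\xi+3)=1$, $\|z\|\ge1$ and $\zeta'\ge\frac12$. In both cases the right side is $\Omega(R^{-2})$, which exceeds $4/\lambda=4R^{-4}$ for small $\epsilon$. ∎

## G Proofs of Theorems 1–3

*Theorem 1.* Stage $i$ travels at most $2S_i$, so it uses at most $K_i:=3S_i/r_0$ batches. The minimality of $I$ gives $1.5^I\le\log\frac6{(1-\gamma)\epsilon}$. Therefore

$$K\le12\sqrt{\frac{2\kappa D}{1-\gamma}}\sum_{i\le I}1.5^{i/2}\le100\sqrt{\frac{\kappa D}{1-\gamma}\log\frac6{(1-\gamma)\epsilon}}.$$

Applying Lemma 1 to each batch, conditionally on the past, gives $\mathbf EZ_i^2=O(K_i/m_i)=O(4^i\epsilon^2/c_2)$.

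An accurate stage never increases $f$, by Lemma 2(a), whose proof does not use Assumption 2. In an inaccurate stage, $\hat F\succeq0$ still gives $\langle\hat g,\hat\omega\rangle\ge0$. Each step then increases $f$ by at most $h_iZ_i+O(h_i^2)=O(h_iZ_i)$. Applying Lemma 3 up to the first inaccurate stage, we obtain

$$f(\hat\theta)\le\epsilon_0+\sum_{i\le I}\mathbf 1\{Z_i>h_i\}\big(\epsilon_{i+1}+O(S_iZ_i)\big).$$

Since $S_ih_i=O(\epsilon_{i+1})$, the $i$th term has expectation

$$O\big(\epsilon_{i+1}h_i^{-2}\,\mathbf EZ_i^2\big)=O\big(c_1^{-2}c_2^{-1}16^ie^{-1.5^i/2}\big)\,\epsilon.$$

These terms sum to at most $\epsilon/2$ for large $c_2$. As $\epsilon_0=\epsilon/2$, we get $\mathbf Ef(\hat\theta)\le\epsilon$.

With $c_1,c_2$ now fixed, the expected number of transitions is at most $\sum_iK_im_i/(1-\gamma)=O(\epsilon^{-2})$. The number of updates is at most $\sum_i(S_i/h_i+1)=O(\epsilon^{-1})$. ∎

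*Theorem 2.* Use the instances of Lemma 6 with $w$ uniform. They satisfy Assumptions 1–3 by Lemma 5. Since $f_w\ge0$ and $\mathbf Ef_w(\hat\theta)\le\epsilon$, Markov's inequality gives $\Pr(f_w(\hat\theta)<4\epsilon)\ge\frac34$.

While $\pi_\theta$ runs, call a gate $u$ *far* if $\|\theta-u\|_\infty>\varrho$. Given the past, a new trajectory opens a far gate with probability at most $\epsilon^{p+1}$. The expected number of trajectories that make a transition is at most $\epsilon^{-p}$. So a far gate opens at some time with probability at most $\epsilon$.

Simulate the learner, supplying the zero label whenever a far gate opens, and halting if it exceeds $K$ iterations. By (5), the labels of all other gates are determined by $f_w$ within sup-distance $2\varrho$ of $\theta$. Nothing else in the interaction depends on $w$. Each iteration can therefore be simulated with one query of Lemma 4, and the simulation agrees with the real run unless a far gate opens. Hence

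$$\tfrac34\le\epsilon+C_\alpha(K+1)/n.$$

Here $\alpha=10^{-3}$, and $n$ tends to infinity and is at least a universal multiple of $p^{-1}\sqrt{\kappa D\ell/(1-\gamma)}$. The theorem follows. ∎

*Removing ties.* The optimal action can be made unique at every state that $\pi^*$ visits. Build the instance with $b-\epsilon$ in place of $b$. Let every staying action other than that of $\pi^*$ fall into the sink with probability $\iota'$. As $\iota'\to0$ with $\epsilon$ fixed, $J$, $\nabla J$, $F$ and $A^{\pi_\theta}$ converge uniformly in $\theta$, while $\Phi$ and $F_1$ are unchanged. For small $\iota'$ the set $\{J\ge J(0)\}$ thus lies in $\{W_w\le\frac32\}$, where Appendix D gives the inequality of Assumption 2 with room to spare. The learner sees an added transition with probability at most $\iota'\epsilon^{-p}$, and success implies $\mathbf Ef_w(\hat\theta)\le3\epsilon$. The argument above then applies with $\frac14$ in place of $\frac34$.

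*Theorem 3.* Use the instances of Lemma 7 with $w$ uniform. Only the label $k_{u,w}$ of the payoff state depends on $w$. The law of what a local learner observes under $\pi_\theta$ depends on this label only through its value and first two derivatives at $\theta$. One query of Lemma 4 supplies these, so it simulates an entire iteration, however many trajectories that iteration contains. Markov's inequality and Lemma 4 give $\frac34\le C_{2\pi}(K+1)/n$. Since $n\ge\epsilon^{-\upsilon}$, the theorem follows. ∎
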